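# Controllability Versus Robustness in Diffusively Coupled Networks with Bounded Weight Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study undirected networks of $N$ diffusively coupled agents whose edge weights are known only to lie in $[1,1+\varepsilon]$, where $0<\varepsilon\le1$. We ask how small the Kirchhoff index can be if $k$ leaders must control the network for all such weights. We prove that if $k\ge\max\{\varepsilon^{-4},\log\log N\}$, then every such network has average degree $O(k/\varepsilon)$, wherever the leaders are placed. Conversely, for every $k$ above an absolute constant, we construct such networks with Kirchhoff index $O(N+\varepsilon N^2/k)$. When $k$ meets all three conditions, the optimal Kirchhoff index is therefore of exact order $N+\varepsilon N^2/k$. Without the condition $k\ge\log\log N$, our bounds differ by a factor $O(1+\varepsilon\log^*N)$. Thus, the conflict between controllability and robustness, previously studied for unrestricted weights, is present at every positive level of uncertainty.

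**Index Terms—** Network controllability, network robustness, Kirchhoff index, weight uncertainty.

## I. Introduction

A network with many links rejects noise well, but it tends to need many control inputs. Abbas, Shabbir, Yazıcıoğlu and Akber [1] examined this conflict in diffusively coupled networks. Their model has unknown edge weights in an interval $[w_{min},w_{max}]$, and asks for topologies that are robust and controllable under the worst weights. They showed that the most robust graphs with $N$ nodes and diameter $D>2$ need at least $N-D-1$ leaders. They also constructed less robust graphs that need only $\lceil(N-1)/D\rceil$ leaders.

The controllability measure in [1] is *strong structural controllability*, which discards the interval and allows all positive weights. One link may then be arbitrarily weaker than another. At the opposite extreme, a connected graph with known generic weights is controllable from one leader [2], and there is no conflict at all. This raises a basic question. Is the trade-off caused by unrestricted weights, or does it remain when the weights are known to within one percent?

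In this paper, we keep the interval. Let $w_{max}/w_{min}=1+\varepsilon$ with $0<\varepsilon\le1$, and call a network *$\varepsilon$-controllable* if it is controllable for all weights in the interval. Our main contributions are:

1. For $k\ge\varepsilon^{-4}$, we show that every graph that is $\varepsilon$-controllable with $k$ leaders has $O(kN(\varepsilon^{-1}+\ell))$ edges (Section IV). Here $\ell\le\log^*N$ always, and $\ell\le2$ if $k\ge\log\log N$.

2. For all $N$ and $\varepsilon$, and all $k$ above an absolute constant $k_0$, we construct a graph that is $\varepsilon$-controllable with at most $k$ leaders and has Kirchhoff index $O(N+\varepsilon N^2/k)$ (Section V).

3. For $k\ge\max\{k_0,\varepsilon^{-4},\log\log N\}$, we conclude that the optimal Kirchhoff index has exact order $N+\varepsilon N^2/k$ (Section VI). Equivalently, the best worst-case steady-state variance under noise has exact order $1/N+\varepsilon/k$.

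All implied constants are absolute. They are large, and we do not optimize them.

### A. Related Work

The Kirchhoff index measures both noise rejection [3] and structural robustness [4]. Strong structural controllability is usually certified by zero forcing sets [5] or by distances to leaders [6]. The closest work to ours is [1] and its continuation by Patel, Suresh and Abbas [7], who use zero forcing to design controllable graphs with $kN-\binom{k+1}{2}$ edges. These certificates ignore the magnitudes of weights. A graph that fails them may still be $\varepsilon$-controllable, so they place no limit on the networks considered here.

Perturbations of bounded size are studied through controllability and observability radii. Bianchin *et al.* [8] give optimality conditions for the smallest harmful perturbation, and bound its expected size for networks with random weights. Zhang *et al.* [9] study the computation of structured radii. We are not aware of an earlier bound on the density or Kirchhoff index of all networks that tolerate a given relative error in the weights.

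Our proofs borrow several ideas. We use Bang's sign argument [10] and a matrix form of Boole's identity, of the kind used in localization theory [11]. We also use Vaaler's theorem [12], in the spirit of Gluskin's partial coloring method [13]. Our construction starts from antiregular graphs. For unit weights, these are known to be controllable from one input [14], and chains of them are studied in [15].

Section II defines the measures and problems, and Section III collects tools. Section IV proves the limit on density, and Section V gives the construction. Section VI compares the two, and Section VII concludes.

## II. Preliminaries, Network Measures and Problems

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph with $N\ge2$ nodes. Node $v$ has neighborhood $\mathcal N_v$, degree $d_v$ and unit vector $\mathbf 1_v$. We orient the edges arbitrarily and let $(\nabla x)_{uv}=x_u-x_v$. The Laplacian with weights $w$ is $\mathcal L_w=\nabla^{\top}\mathrm{diag}(w)\nabla$.

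We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. Let $\ell(N,k)$ be the least number of times that $\log$ must be applied to $N$ to obtain a value at most $k$. Then $\ell(N,k)\le\ell(N,1)=\log^*N$.

### B. Network Controllability Measure

The dynamics are
$$\dot x=-\mathcal L_wx+\sum_{v\in\mathcal V_L}\mathbf 1_vu_v,\tag{1}$$
where $\mathcal V_L$ is the set of leaders. By the Popov–Belevitch–Hautus test, (1) is uncontrollable if and only if some eigenvector of $\mathcal L_w$ vanishes on $\mathcal V_L$. Scaling all weights does not affect this condition, so we take $w_{min}=1$.

**Definition.** The pair $(\mathcal G,\mathcal V_L)$ is *$\varepsilon$-controllable* if (1) is controllable for every $w\in[1,1+\varepsilon]^{\mathcal E}$.

### C. Network Robustness Measure

The Kirchhoff index of a connected graph is $K_f(\mathcal G)=N\sum_{i=2}^N1/\lambda_i$, where the $\lambda_i$ are the positive Laplacian eigenvalues for unit weights. Unit weights are the worst case in our interval, and the corresponding steady-state variance under unit white noise is $K_f/(2N^2)$ [1], [3]. Since $\sum_i\lambda_i=2|\mathcal E|$, the Cauchy–Schwarz inequality gives
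$$K_f(\mathcal G)\ge\frac{N(N-1)^2}{2|\mathcal E|}\ge N-1.\tag{2}$$

### D. Problems

Let $K^*(N,k,\varepsilon)$ be the least Kirchhoff index of a connected $N$-node graph that is $\varepsilon$-controllable with at most $k$ leaders. We consider the following problems.

1. How many edges can such a graph have?
2. How can a design exploit small $\varepsilon$?
3. What is the order of $K^*(N,k,\varepsilon)$?

## III. Background on Resolvents and Lattice Points

For a real matrix $M$, let $\Psi(M)=\log\det(I+M^{\top}M)$. Multiplying $M$ by a contraction on either side does not increase $\Psi$. For positive semidefinite $X,Y$, we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. We will use
$$\Psi(M)\le\|M\|_F^2,\qquad\Psi(M_1+M_2)\le2\Psi(M_1)+2\Psi(M_2).\tag{3}$$
The second bound follows from the determinant inequality and $(M_1+M_2)^{\top}(M_1+M_2)\preceq2M_1^{\top}M_1+2M_2^{\top}M_2$.

The next two lemmas are forms of Boole's identity and Jensen's inequality. We include their short proofs.

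**Lemma 3.1.** *If $L$ is real symmetric and $B_1,B_2$ are real, then*
$$\int_{\mathbb R}\Psi\big(B_1^{\top}(L-\lambda)^{-1}B_2\big)\,d\lambda\le4\pi\|B_1\|_F\|B_2\|_F.$$

*Proof –* After scaling $B_1$ and $B_2$ by reciprocal factors, we may assume that their norms are equal. Let $B=[B_1\ B_2]$ and $H=B^{\top}(L-\lambda)^{-1}B$. The matrix in the statement is a submatrix of $H$, and
$$\Psi(H)=2\log|\det(I+\mathrm iH)|=2\sum_j\log\frac{|\mu_j-\lambda|}{|\lambda_j-\lambda|}.$$
Here $\lambda_j$ and $\mu_j$ are the eigenvalues of $L$ and $L+\mathrm iBB^{\top}$, so $\operatorname{Im}\mu_j\ge0$. The integral of the $j$th logarithm over $[-a,a]$ tends to $\pi\operatorname{Im}\mu_j$ as $a\to\infty$. Hence $\int\Psi(H)\,d\lambda=2\pi\|B\|_F^2$. ∎

**Lemma 3.2.** *Let $z_0=d+\mathrm i\Gamma$ with $\Gamma>0$, and let $\omega$ be the probability measure on $\mathbb R$ with density $\Gamma/(\pi|\lambda-z_0|^2)$. If $g$ is a nonzero rational function with only real poles, then $\int\log|g|\,d\omega\ge\log|g(z_0)|$.*

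*Proof –* The integral $\int\log|\lambda-a|\,d\omega$ equals $\log|z_0-a|$ if $\operatorname{Im}a\le0$. Otherwise it equals $\log|z_0-\bar a|$, which is larger. Apply this to the linear factors of $g$. ∎

**Theorem 3.3** [12]. *If a real matrix $M$ has full column rank and $\det(M^{\top}M)\le1$, then $\|Mp\|_\infty\le1$ for some nonzero integer vector $p$.*

This is Minkowski's theorem combined with Vaaler's result that every central section of the unit cube has volume at least one.

## IV. Controllability of Highly Robust Networks

By (2), a robust network has many edges. In this section, we show that such a network needs many leaders, even when the uncertainty is small.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $k\ge\varepsilon^{-4}$. If $\mathcal G$ is $\varepsilon$-controllable with at most $k$ leaders, then*
$$|\mathcal E|\le CkN\Big(\frac1\varepsilon+\ell(N,k)\Big).$$

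Throughout this section, $\gamma=\varepsilon/60$. Dividing the weights by $1+\varepsilon/2$ shows that an $\varepsilon$-controllable pair is controllable for all weights in $[1-20\gamma,1+20\gamma]$. We derive the theorem from the following obstruction.

**Proposition 4.2.** *There is an absolute constant $C_1$ with the following property. Let $k\ge1$ and $\Delta\ge d\ge\max\{C_1,\gamma^{-5}\}$. Suppose that $\mathcal G$ has a bipartite subgraph $\mathcal H$ with nonempty parts $\mathcal R,\mathcal Q$ such that:*

*(a) Each $r\in\mathcal R$ satisfies $d\le d_r\le(1+\gamma)d$ and $|\mathcal N_r\setminus\mathcal R|\ge d_r/2$, and has at least $1000k$ neighbors in $\mathcal H$.*

*(b) Each $q\in\mathcal Q$ satisfies $d\le d_q\le\Delta$, and has at least $d_q/\sqrt d+C_1k\log\Delta/\log d$ neighbors in $\mathcal H$.*

*Then, for any set of at most $k$ leaders, some weights in $[1-20\gamma,1+20\gamma]$ make (1) uncontrollable.*

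Here $d_v$ and $\mathcal N_v$ always refer to $\mathcal G$. The proof has two parts:

- Nodes of nearly equal degree yield an approximate hidden eigenvector with an extremely small error.
- Changing a weight can correct this error only if the vector has different values at the two ends of the edge. We use $\mathcal H$ to create these differences without affecting the leaders.

### A. Proof of Proposition 4.2

Fix the leaders. We take $C_1$ sufficiently large, and no $O(\cdot)$ constant depends on it. We often use $\gamma^{-1}\le d^{1/5}$. Set
$$\Gamma=\gamma d/4\ge1,\qquad K=d^{1/20},\qquad P=\Delta^{10002}.$$
Let $Q_r$ and $R_q$ be the neighborhoods of $r\in\mathcal R$ and $q\in\mathcal Q$ in $\mathcal H$. Let $E_r$ be the set of all edges of $\mathcal G$ joining $r$ to $\mathcal N_r\setminus\mathcal R$. The sets $E_r$ are disjoint.

#### 1) Base Weights

Following Bang [10], choose $\sigma\in\{\pm1\}^{\mathcal V}$ to maximize
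$$\sum_v(d_v-d)\sigma_v+\gamma\sum_{uv\in\mathcal E}\sigma_u\sigma_v.$$
Let $w^0_{uv}=1+\gamma(\sigma_u+\sigma_v)$. Denote the corresponding adjacency, degree and Laplacian matrices by $A$, $D=\mathrm{diag}(D_v)$ and $L=D-A$. The entries of $A$ are at most $2$, so $\|A\mathbf 1_v\|\le2\sqrt{d_v}$.

Flipping $\sigma_v$ cannot increase the objective, so $\sigma_v(D_v-d)\ge\gamma d_v$. If $d_v<d/2$, we also have $D_v\le3d/4$. Thus $|D_v-d|\ge\frac\gamma2\max\{d_v,d\}$ for every $v$, and
$$|D_v-z|\ge\tfrac\gamma4\max\{d_v,d\}\quad\text{whenever }|z-d|\le\Gamma.\tag{4}$$
Let $J=[d-\Gamma,d+\Gamma]$. By (a),
$$|D_r-\lambda|\le4\gamma d_r\quad\text{for }r\in\mathcal R,\ \lambda\in J.\tag{5}$$
The resolvent $T=T(z)=(L-z)^{-1}$ satisfies
$$T(D-z)=I+TA,\qquad(D-z)T=I+AT.\tag{6}$$

#### 2) Silent Flows

Let $\lambda\in J$ lie outside the spectrum of $L$. A *flow* is any vector $f\in\mathbb R^{\mathcal E}$. Sending $a$ units from $u$ to $v$ along an edge contributes $a(\mathbf 1_u-\mathbf 1_v)$ to $\nabla^{\top}f$. Define
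$$x(f)=T(\lambda)\nabla^{\top}f,\qquad y(f)=\nabla x(f).$$
We call $f$ *silent* if $x(f)$ vanishes on the leaders. This imposes at most $k$ linear conditions.

**Lemma 4.3.** *If a nonzero silent flow satisfies $|f_e|\le18\gamma|y_e(f)|$ on every edge, then the conclusion of Proposition 4.2 holds.*

*Proof –* Put $w_e=w^0_e-f_e/y_e(f)$, with $0/0=0$. Then $|w_e-1|\le20\gamma$. The vector $x=x(f)$ is nonzero and vanishes on the leaders. Also, $\mathcal L_wx=Lx-\nabla^{\top}f=\lambda x$. ∎

**Definition.** An edge set $X$ *reaches* an edge $e$ if some silent flow $f$ supported on $X$ has $\|f\|_\infty\le1$ and $|y_e(f)|\ge1/P$.

For $q\in Q_r$, let $\beta(r,q)$ be the fraction of nodes $r'\in R_q$ such that $E_r$ does not reach $qr'$. This fraction depends on $\lambda$. The next lemma shows that it is usually small.

**Lemma 4.4.** *If $\lambda$ is uniform on $J$, then $\mathbb E\sum_{q\in Q_r}\beta(r,q)\le|Q_r|/250$ for every $r\in\mathcal R$.*

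*Proof –* Write $Q=Q_r$ and $t=|Q|$, so that $1000k\le t\le2d$. For each $q\in Q$, choose $\tau(q)$ uniformly from $R_q$, independently of $\lambda$. Let $B_1$ and $B_2$ have columns
$$\sqrt{d_q}\,(\mathbf 1_q-\mathbf 1_{\tau(q)})\quad\text{and}\quad A\mathbf 1_q/\sqrt{d_q}\qquad(q\in Q),$$
respectively. Put $M(z)=B_1^{\top}T(z)B_2$. Let $\nu$ count the singular values of $I+M(\lambda)$ below $\Delta^{-10000}$. We first show that $\mathbb E\nu\le t/500$.

*Estimate at a complex point.* Let $z_0=d+\mathrm i\Gamma$, and let $v=T(z_0)A\mathbf 1_{q'}/\sqrt{d_{q'}}$ for some $q'\in Q$. Then $\|v\|\le2/\Gamma$. By (4) and (6),
$$\sqrt{d_q}\,|v_q|\le\frac4{\gamma\sqrt{d_q}}\Big(\frac2{\sqrt d}+\frac{4\sqrt{d_q}}\Gamma\Big)=O\Big(\frac1{\gamma^2d}\Big).$$
By (b),
$$\mathbb E\,d_q|v_{\tau(q)}|^2\le\frac{d_q}{|R_q|}\|v\|^2\le\frac{4\sqrt d}{\Gamma^2}.$$
Thus $\mathbb E|M_{qq'}(z_0)|^2=O(d^{-11/10})$, and $\mathbb E\|M(z_0)\|_F^2=O(td^{-1/10})$. If $j$ counts the singular values of $M(z_0)$ above $1/2$, then $\mathbb Ej\le t/1000$.

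*Transfer to the real line.* Fix $\tau$. Let the columns of $V$ be the other $t-j$ orthonormal right singular vectors of $M(z_0)$. Put $F(z)=V^*(I+M(z))V$. Then $|\det F(z_0)|\ge2^{-t}$, so Lemma 3.2 gives
$$\int\log|\det F|\,d\omega\ge-t\log2.$$
Next, $\|B_1\|_F\|B_2\|_F\le3t\sqrt\Delta\le\Delta^2$, and the density of $\omega$ is at most $1/\pi$. Lemma 3.1 therefore gives $\int\log(1+\|M\|^2/\Delta^4)\,d\omega\le4$. Since $1+\|M\|\le2\Delta^2(1+\|M\|^2/\Delta^4)$, we obtain
$$\int\log(1+\|M\|)\,d\omega\le2\log\Delta+5.$$
Each singular value $s_i$ of $F$ is at most $1+\|M\|$. Combining the last two displays yields
$$\int\sum_i\max\{0,-\log s_i\}\,d\omega\le3t\log\Delta.$$
The uniform measure on $J$ is at most $\pi\omega$. Hence, in expectation over $\lambda$, at most $3\pi t/10000\le t/1000$ of the $s_i$ are below $\Delta^{-10000}$. Since $F$ is a compression of $I+M$, the number $\nu$ exceeds this count by at most $j$. This proves $\mathbb E\nu\le t/500$.

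*Counting unreached edges.* Let $Q^\circ$ consist of those $q\in Q$ for which $E_r$ does not reach $q\tau(q)$. We claim that $|Q^\circ|\le\nu+k+1$.

For $a\in\mathbb R^Q$, put $s=\sum_qa_q\mathbf 1_q/\sqrt{d_q}$. Let $f$ send $(D_q-\lambda)s_q$ units from each $q$ to $r$. Require that these amounts sum to zero and that $f$ be silent. These are at most $k+1$ linear conditions. Under them, (6) gives $x(f)=s+TAs$. Since $\tau(q)\notin Q$,
$$\sqrt{d_q}\,\big(x_q(f)-x_{\tau(q)}(f)\big)=((I+M)a)_q.$$
Require also that $a$ be orthogonal to the $\nu$ lowest right singular vectors of $I+M$, and that $(I+M)a$ vanish outside $Q^\circ$.

If the claim fails, there are fewer than $t$ conditions, so a unit vector $a$ meets all of them. Then some $q\in Q^\circ$ has $|y_{q\tau(q)}(f)|\ge\Delta^{-10000}/\sqrt{t\Delta}$. Moreover, $f$ is supported on $E_r$ and $\|f\|_\infty\le2\sqrt\Delta$. Rescaling $f$ shows that $E_r$ reaches $q\tau(q)$, a contradiction.

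The expectation in the lemma equals $\mathbb E|Q^\circ|$, which is at most $t/500+k+1\le t/250$. ∎

#### 3) Choice of the Eigenvalue

Sum Lemma 4.4 over $r$, and use $\sum_r|Q_r|=\sum_q|R_q|$. We obtain a node $q\in\mathcal Q$ with
$$\mathbb E\sum_{r\in R_q}\beta(r,q)\le|R_q|/250.\tag{7}$$
Fix this $q$, and write $R=R_q$ and $m=|R|$. By (b),
$$C_1k\le C_1k\log\Delta/\log d\le m\le\Delta.\tag{8}$$
Let $\mathcal F$ be the set of edges meeting $R$, and let $U$ be the set of their endpoints. Both sets have size at most $2md$.

Let $A'$ have as its $r$th column the indicator vector of $\mathcal N_r\setminus\mathcal R$. Define the submatrices
$$Z_1=(TA)_{U,R},\qquad Z_2=(TA')_{U,R},\qquad Z=[Z_1\ Z_2].$$

**Lemma 4.5.** *Some $\lambda\in J$ outside the spectrum of $L$ has the following properties.*

*(i) There are at most $m^2/50$ pairs $(r,r')\in R^2$ such that $E_r$ does not reach $qr'$.*

*(ii) $\Psi(KZ)\le m/1000$.*

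*(iii) $|y_e(f)|\le P\|f\|_\infty$ for every $e\in\mathcal F$ and every flow $f$ supported on $\mathcal F$.*

*Proof –* Let $\lambda$ be uniform on $J$. We show that each property fails with probability at most $1/5$. For (i), this follows from (7) and Markov's inequality.

For (ii), let $B$ consist of the columns of $A$ and $A'$ indexed by $R$. Let $\Lambda$ be the $U\times\mathcal V$ matrix with entry $4/(\gamma\max\{d_u,d\})$ at $(u,u)$ and zeros elsewhere. By (4) and (6), $Z$ is a diagonal contraction times $\Lambda B+\Lambda ATB$. We have
$$\|B\|_F^2\le10md,\qquad\|\Lambda B\|_F^2\le\frac{160m}{\gamma^2d},\qquad\|\Lambda A\|_F^2\le\frac{64|U|}{\gamma^2d}\le\frac{128m}{\gamma^2}.$$
Since $J$ has length $\gamma d/2$, (3) and Lemma 3.1 give
$$\mathbb E\,\Psi(KZ)=O\Big(\frac{K^2m}{\gamma^2d}+\frac{Km}{\gamma^2\sqrt d}\Big)=O(md^{-1/20}).$$
Markov's inequality applies again.

For (iii), Lemma 3.1 gives $\int\Psi(\Delta^{-3}T_{U,U})\,d\lambda\le8\pi/\Delta$. Hence $\|T_{U,U}\|\le\Delta^3$ except with probability $O(1/\Delta)$. When this bound holds, $|y_e(f)|\le4\Delta^3|\mathcal F|\,\|f\|_\infty\le P\|f\|_\infty$. ∎

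From now on, we fix such a $\lambda$.

**Lemma 4.6.** *There is a set $R^*\subseteq R$ with $|R^*|\ge m/2$ and the following property. For each $r\in R^*$, there is a sequence $E_r,X_1,X_2,X_3,X_4$ of subsets of $\mathcal F$ in which each set reaches every edge of the next, and $X_4=\bigcup_{r'\in R^*}E_{r'}$.*

*Proof –* Fix $r\in R$. Let $R'$ be the set of $r'\in R$ such that $E_r$ reaches $qr'$, and let $F_r=\{qr':r'\in R'\}$. Write $r\to r'$ if $F_r$ reaches every edge of $E_{r'}$.

For $s\in\mathbb R^{R'}$, extended by zero, let $f$ send $(D_{r'}-\lambda)s_{r'}$ units from each $r'\in R'$ to $q$. By Lemma 4.5(ii), at most $m/500$ singular values of $Z_1$ exceed $1/K$. Consider the subspace on which $s$ is orthogonal to the corresponding right singular vectors, the amounts sent sum to zero, and $f$ is silent. Its codimension in $\mathbb R^{R'}$ is at most $m/500+k+1\le m/200$. On this subspace,
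$$x(f)|_U=s+Z_1s,\qquad\|Z_1s\|\le\|s\|/K.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{R'}$ onto this subspace. Since $\operatorname{tr}(I-\Pi)\le m/200$, all but at most $m/100$ nodes $r'\in R'$ have $\Pi_{r'r'}\ge1/2$. For such a node, take $s=\Pi\mathbf 1_{r'}$. Then $\|s\|\le1$, and $\|f\|_\infty\le d$ by (5). Every $e\in E_{r'}$ has $|y_e(f)|\ge1/2-2/K\ge1/4$. Thus $r\to r'$.

Together with Lemma 4.5(i), this shows that $r\to r'$ fails for at most $3m^2/100$ ordered pairs. Some node $r_0$ occurs in at most $6m/100$ of these pairs. Let $R^*$ be the set of nodes $r$ with $r\to r_0$ and $r_0\to r$. Take $X_1=F_r$, $X_2=E_{r_0}$ and $X_3=F_{r_0}$. ∎

#### 4) An Almost Silent Flow

For $r\in R$, let $\theta_r=(D_r-\lambda)/|E_r|$. By (a) and (5), $|\theta_r|\le8\gamma$. For $s\in\mathbb R^{R^*}$, let the flow $g(s)$ send $\theta_rs_r$ units out of $r$ along every edge of $E_r$. Then $\|g(s)\|_\infty\le\|s\|_\infty$, and (6) gives
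$$x(g(s))|_U=s+Z_*s.\tag{9}$$
Here $Z_*$ consists of the columns of $Z_1-Z_2\,\mathrm{diag}(\theta)$ indexed by $R^*$. It equals $Z$ times a matrix of norm at most $2$, so $\Psi(KZ_*/2)\le m/1000$.

**Lemma 4.7.** *There are a nonzero $p\in\mathbb Z^{R^*}$ and a silent flow $f^0$ supported on $\bigcup_{r\in R^*}E_r$ such that*
$$\|Z_*p\|_\infty\le1/8,\qquad\|f^0-g(p)\|_\infty\le P^{-27}.$$

*Proof –* Now let $\Pi$ be the orthogonal projection whose kernel is $\{s:g(s)\text{ is silent}\}$. Its rank is at most $k$. Form $M$ by stacking $(16/K)I$, $8Z_*$ and $P^{27}\Pi$. Then
$$M^{\top}M=\Big(\frac{16}K\Big)^2\Big(I+\frac{K^2}4Z_*^{\top}Z_*+\frac{K^2P^{54}}{256}\Pi\Big).$$
Since $|R^*|\ge m/2$ and $16\le K\le P$,
$$\begin{aligned}\log\det(M^{\top}M)&\le-m\log(K/16)+m/1000+56k\log P\\&\le-\tfrac1{50}m\log d+O(k\log\Delta).\end{aligned}$$
This is negative by (8). Theorem 3.3 gives a nonzero integer vector $p$ with $\|Z_*p\|_\infty\le1/8$ and $\|\Pi p\|_\infty\le P^{-27}$. Take $f^0=g(p-\Pi p)$. ∎

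#### 5) Exact Correction

Let $X_0$ be the union of the sets $E_r$ with $p_r\ne0$. Choose one such $r$, and take $X_1,\dots,X_4$ from Lemma 4.6. Put $a_i=P^{-6i}$. For $i=1,\dots,4$, we construct a silent flow $f^i$ supported on $X_{i-1}$ such that
$$\|f^i\|_\infty\le a_{i-1}P^{-3},\qquad|y_e(f^0+\dots+f^i)|\ge a_i\quad(e\in X_i).\tag{10}$$

For each $e\in X_i$, let $h^e$ be a flow showing that $X_{i-1}$ reaches $e$. Put
$$f^i=a_{i-1}P^{-4}\sum_{e\in X_i}\xi_eh^e,$$
where the $\xi_e$ are independent and uniform on $[-1,1]$. The first bound in (10) holds because $|X_i|<P$. Given all coefficients except $\xi_e$, the value $y_e(f^0+\dots+f^i)$ is uniform on an interval of length at least $2a_iP$. So the second bound fails at $e$ with probability at most $1/P$. By a union bound, some choice satisfies (10).

Let $f=f^0+\dots+f^4$. This flow is silent and supported on $\bigcup_iX_i$. We verify the hypothesis of Lemma 4.3, using Lemma 4.5(iii) to bound changes in $y$.

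First, let $e\in E_r$ with $p_r\ne0$. Then $|p_r|\ge1$, because $p$ is an integer vector. Since $\|f-g(p)\|_\infty\le3P^{-3}$, (9) gives
$$|f_e|\le9\gamma|p_r|,\qquad|y_e(f)|\ge|p_r|-\tfrac14-3P^{-2}\ge|p_r|/2.$$
In particular, $f\ne0$.

Next, suppose that $e$ first appears in $X_i$, where $i\ge1$. Then $g(p),f^1,\dots,f^i$ all vanish at $e$. By (10),
$$|f_e|\le P^{-27}+2a_iP^{-3}\le3a_iP^{-3},\qquad|y_e(f)|\ge a_i-2a_iP^{-2}\ge a_i/2.$$

In both cases, $|f_e|\le18\gamma|y_e(f)|$. Lemma 4.3 now proves Proposition 4.2. ∎

### B. Proof of Theorem 4.1

Let $C_2=\max\{60^4,256C_1\}$ and $\delta_0=C_2k/\gamma$. Since $k\ge\varepsilon^{-4}$, we have $\delta_0\ge\max\{C_1,\gamma^{-5}\}$. Define
$$\delta_i=(1+\gamma)^i\delta_0,\qquad\Delta_0=\delta_0,\qquad\Delta_1=\delta_0^4,\qquad\Delta_{j+1}=e^{\sqrt{\Delta_j}}\quad(j\ge1).$$
Write $\ell=\ell(N,k)$. We have $\Delta_1^{1/4}>k$ and $\Delta_{j+1}^{1/4}\ge\exp(\Delta_j^{1/4})$ for $j\ge1$. Hence $\Delta_{\ell+1}>N$.

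Take a maximum cut of $\mathcal G$. Every node has at least half of its neighbors on the other side, so at least $|\mathcal E|/2$ edges cross the cut. Discard the crossing edges that have an endpoint of degree below $\delta_0$. There are at most $\delta_0N$ of them.

Write each remaining crossing edge as $rq$ with $d_r\le d_q$. Its *type* consists of the side containing $r$, the index $i$ with $d_r\in[\delta_i,\delta_{i+1})$, and the index $j$ with $d_q\in[\Delta_{j-1},\Delta_j)$.

The edges of one type form a bipartite graph. With $d=\delta_i$ and $\Delta=\Delta_j$, it meets the hypotheses of Proposition 4.2, except possibly for the numbers of neighbors in $\mathcal H$. Repeatedly delete a node with too few such neighbors, and charge its remaining edges of this type to that node. By Proposition 4.2, this process removes every edge.

A node acts as $r$ in at most $\ell+1$ types. Its total charge in this role is at most $1000k(\ell+1)$.

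For a node acting as $q$, the side and the index $j$ are fixed. The index $i$ takes at most $n_q=1+\frac2\gamma\log(d_q/\delta_0)$ values. Its total charge in this role is at most
$$\sum_{i\ge0}\frac{d_q}{\sqrt{\delta_i}}+n_qC_1k\frac{\log\Delta_j}{\log\delta_0}.$$
The first term is at most $3d_q/(\gamma\sqrt{\delta_0})\le3\gamma^{3/2}d_q\le d_q/32$. The second is at most $8C_1d_q/C_2\le d_q/32$, for the following reasons.

- If $j=1$, then $\log\Delta_j=4\log\delta_0$ and $n_q\le2d_q/(\gamma\delta_0)$.
- If $j\ge2$, then $\log\Delta_j\le d_q^{1/2}$, $n_q\le8d_q^{1/4}/\gamma$ and $k/\gamma\le d_q^{1/4}/C_2$.

Summing all charges and using $\sum_qd_q/16\le|\mathcal E|/8$, we obtain
$$|\mathcal E|/2\le\delta_0N+1000k(\ell+1)N+|\mathcal E|/8.$$
The theorem follows. ∎

## V. Controllable Networks and their Robustness

We now design networks that benefit from small uncertainty.

**Theorem 5.1.** *Let $0<\varepsilon\le1$, $N\ge2$ and $k\ge k_0:=5\cdot10^5+1$. There is an $N$-node graph of diameter at most two that is $\varepsilon$-controllable with at most $k$ leaders and has $K_f=O(N+\varepsilon N^2/k)$.*

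The idea is to use dense blocks whose distinct eigenvalues are too far apart for the uncertainty to mix them. The same leaders can then serve every eigenspace.

### A. Graph Construction

Let $b=\lfloor(k-1)/5\rfloor\ge10^5$. Let $t\ge2$ be an even integer with $\varepsilon t\le10^{-4}$, and let $h\ge1$. We choose $t$ and $h$ in Section V-C.

A *block* has two sides. Each side has nodes $(j,a)$ with $1\le j\le t$ and $1\le a\le b$, and we call $j$ the *class* of the node. Nodes on different sides are adjacent. Two nodes on the same side are adjacent exactly when their classes differ and the larger class is even. Thus each side is an antiregular graph with every node replaced by $b$ nonadjacent copies.

We connect the network as follows.

- Take $h$ blocks in a row, and join corresponding nodes of consecutive blocks.
- For each side, each parity and each $a$, add a leader adjacent to the nodes $(j,a)$ of that side of the first block with $j$ of that parity. Join these $4b$ leaders into a clique.
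- Place any leftover nodes $v_1,v_2,\dots$ in a *tail*, with $v_i$ adjacent to $v_j$ when $0<|i-j|\le b$. Its first $b$ nodes, or all of them if there are fewer, are leaders.
- Add one more leader, the *hub*, adjacent to all other nodes.

There are at most $5b+1\le k$ leaders.

Let $L_B$ be the unit-weight Laplacian of a block. Direct substitution gives the following eigenvectors on each side, extended by zero to the other side.

| Eigenvector | Eigenvalue, $j$ odd | Eigenvalue, $j$ even |
|---|---|---|
| Supported on class $j$, with sum zero | $b(3t-j+1)/2$ | $b(3t+j-2)/2$ |
| $\chi_j$ for $j\ge2$: equal to $1$ on class $j$, to $-1/(j-1)$ on lower classes, and to $0$ on higher classes | $b(3t-j+1)/2$ | $b(3t+j)/2$ |

The vectors that are constant on each side supply the remaining eigenvalues, $0$ and $2tb$. Hence the spectrum lies in $b\mathbb Z$, and $\|L_B\|=2tb$.

### B. Controllability of the Construction

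Suppose that, for some $w\in[1,1+\varepsilon]^{\mathcal E}$, an eigenvector $x$ with eigenvalue $\lambda$ vanishes on the leaders. The equations at $v_1,v_2,\dots$ successively show that $x$ vanishes on the tail. Let $x_i$ be its restriction to block $i$, and put $x_0=x_{h+1}=0$. Then
$$(L_B+Y_i-\lambda)x_i=W_{i-1}x_{i-1}+W_ix_{i+1}.\tag{11}$$
Here $W_i$ is diagonal with entries in $[1,1+\varepsilon]$, and $W_0=W_h=I$. The matrix $Y_i$ accounts for the weight changes inside the block and for the at most three outside edges at each node. Thus $\|Y_i\|\le2\varepsilon tb+6$.

Set $\rho=2\varepsilon tb+10$ and $\kappa=30\rho/b$. Our parameters give $\kappa<0.01$.

**Lemma 5.2.** *We have $x_1\ne0$, and $\|(L_B-\mu)x_1\|\le\kappa b\|x_1\|$ for some $\mu\in b\mathbb Z$.*

*Proof –* If $x_1=0$, then (11) gives $x=0$, which is impossible. The symmetric block matrix defining (11) is within $\rho$ in norm of a direct sum of copies of $L_B$. So $|\lambda-\mu|\le\rho$ for some $\mu\in b\mathbb Z$. Put $M=L_B-\mu$, and suppose that
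$$\|Mx_i\|>30\rho\|x_i\|,\qquad\|x_{i-1}\|\le\|x_i\|.\tag{12}$$
By (11),
$$\|W_ix_{i+1}-Mx_i\|\le(2\rho+2)\|x_i\|\le\|Mx_i\|/10.$$
Since $\|W_i^{-1}\|\le1$ and $\|W_i^{-1}-I\|\le\varepsilon$, we get $\|x_{i+1}-Mx_i\|\le\|Mx_i\|/5$.

The projection of $x_{i+1}$ onto the range of $M$ therefore has norm at least $\frac45\|Mx_i\|\ge\frac23\|x_{i+1}\|$. In particular, $\|x_{i+1}\|>\|x_i\|$. Every nonzero eigenvalue of $M$ has modulus at least $b$, so
$$\|Mx_{i+1}\|\ge\tfrac23b\|x_{i+1}\|>30\rho\|x_{i+1}\|.$$
Thus (12) passes from $i$ to $i+1$. Since $x_{h+1}=0$, it must fail for $i=1$. ∎

**Proposition 5.3.** *The constructed network is $\varepsilon$-controllable.*

*Proof –* Suppose that $x$ exists as above, and normalize it so that $\|x_1\|=1$. For one side of the first block, define $S_{odd},S_{even}\in\mathbb R^b$ by summing $x_1(j,\cdot)$ over odd and even $j$, respectively. The eigenvalue equations at the $4b$ leaders say that the corresponding weighted sums vanish. By the Cauchy–Schwarz inequality,
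$$\|S_{odd}\|,\ \|S_{even}\|\le\alpha:=\varepsilon\sqrt t\le10^{-4}.$$
In particular, the constant component of $x_1$ on this side has norm at most $2\alpha$.

The vectors on this side with sum zero split into three orthogonal $L_B$-invariant subspaces. We assign a linear map $\Sigma$ to each.

- The first is spanned by the sum-zero vectors on odd classes. Let $\Sigma$ be the sum-zero part of $S_{odd}$.
- The second is spanned by the sum-zero vectors on even classes. Let $\Sigma$ be the sum-zero part of $S_{even}$.
- The third is spanned by the $\chi_j$. Let $\Sigma=b^{-1/2}\sum_a(S_{even}-S_{odd})_a$.

Each map annihilates the other two subspaces and the constants, where we use that $t$ is even. Hence the component $v$ of $x_1$ in any one of these subspaces satisfies $\|\Sigma v\|\le2\alpha$.

Within each subspace, different $j$ give different eigenvalues. In the first two cases, $\Sigma$ is an isometry on each eigenspace. In the third, $|\Sigma\chi_j|/\|\chi_j\|=(j/(j-1))^{\pm1/2}$. So $\Sigma$ changes norms on each eigenspace by a factor in $[1/2,2]$.

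Write $v=\sum_nv_n$, where $v_n$ has eigenvalue $bn$, and let $\mu=bn_0$. Lemma 5.2 gives $\sum_n(n-n_0)^2\|v_n\|^2\le\kappa^2$. By the Cauchy–Schwarz inequality, $\sum_{n\ne n_0}\|v_n\|\le2\kappa$. It follows that $\frac12\|v_{n_0}\|\le2\alpha+4\kappa$, and so $\|v\|\le4\alpha+10\kappa$.

Adding the six such components and the two constant components gives
$$1\le28\alpha+60\kappa<1,$$
a contradiction. ∎

### C. Robustness of the Construction

*Proof of Theorem 5.1 –* The hub makes the diameter at most two. Let $L'$ be the unit-weight Laplacian of the graph without the hub. The positive Laplacian eigenvalues of the whole graph are the eigenvalues of $I+L'$, with one copy of $1$ replaced by $N$. Therefore
$$K_f\le N\operatorname{tr}(I+L')^{-1}.$$
Deleting edges can only increase this trace. A clique contributes at most $2$ to it, and a complete bipartite graph with equal parts contributes at most $3$. Thus $K_f\le3Nc$ whenever the nodes other than the hub can be partitioned into $c$ such subgraphs.

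Let $t_0$ be the largest even integer not exceeding $10^{-4}/\varepsilon$, and let $N'=N-4b-1$.

Suppose that $t_0\ge4$ and $N'\ge4b$. Take $h=\lceil N'/(2bt_0)\rceil$, and let $t$ be the largest even integer with $2bth\le N'$. Then $2\le t\le t_0$, and the tail has fewer than $4bh$ nodes. We partition the nodes into $h$ blocks, the clique of $4b$ leaders, and at most $4h$ cliques in the tail. Hence
$$K_f\le18Nh=O(N+\varepsilon N^2/k),$$
and Proposition 5.3 gives controllability.

Otherwise, use only the hub and a tail of $N-1$ nodes. The tail argument in Section V-B gives controllability for all positive weights, and $K_f\le3N(1+N/b)$. In this case, either $\varepsilon>10^{-4}/4$ or $N\le8b$, so the same bound follows. ∎

## VI. Comparison of the Bounds

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that, for $N\ge2$, $0<\varepsilon\le1$ and $k\ge\max\{k_0,\varepsilon^{-4}\}$,*
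$$\frac{c}{1+\varepsilon\,\ell(N,k)}\Big(N+\frac{\varepsilon N^2}k\Big)\le K^*(N,k,\varepsilon)\le C\Big(N+\frac{\varepsilon N^2}k\Big).$$
*If also $k\ge\log\log N$, then*
$$K^*(N,k,\varepsilon)=\Theta\Big(N+\frac{\varepsilon N^2}{k}\Big).$$

*Proof –* The lower bound follows from Theorem 4.1 and (2). The upper bound is Theorem 5.1. Finally, $k\ge\log\log N$ implies $\ell(N,k)\le2$. ∎

**Remark 1 –** The exactly optimal graphs analyzed in [1] need at least $N-D-1$ leaders. In contrast, Theorem 5.1 comes within a constant factor of the Kirchhoff index of the complete graph using $\max\{k_0,\lceil\varepsilon N\rceil\}$ leaders. The designs of [7] have fewer than $kN$ edges, so (2) gives $K_f=\Omega(N^2/k)$ for them. For $k_0\le k\le\varepsilon N$, knowledge of the weight interval improves this order by the factor $\varepsilon$.

**Remark 2 –** Theorem 4.1 also restricts networks with fewer than $\varepsilon^{-4}$ leaders, since $k$ is only an upper bound on their number. For every $k\ge1$, it gives average degree
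$$O\big((k+\varepsilon^{-4})(\varepsilon^{-1}+\log^*N)\big).$$
We do not claim that this is sharp when $k<\varepsilon^{-4}$.

## VII. Conclusions

The conflict between controllability and robustness does not require extreme weights. Any positive relative uncertainty limits the density of a network that a given number of leaders can control. When $0<\varepsilon\le1$ and $k\ge\max\{k_0,\varepsilon^{-4},\log\log N\}$, the best achievable steady-state variance has order $1/N+\varepsilon/k$. In this range, more accurate weights and more leaders are interchangeable resources, up to constant factors. Two questions remain open: whether the same law holds for $k<\varepsilon^{-4}$, and whether the term $\ell(N,k)$ can be removed from Theorem 4.1.
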